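# Optimal Stochastic Estimation of Trace Gradients in Generative Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Hutch++ lowers the variance of a stochastic trace from $O(1/m)$ to $O(1/m^2)$ with $m$ matrix-vector products, and it has been adopted for training generative models whose loss contains a divergence. An optimizer, however, uses the gradient of the loss. We show that the faster rate does not survive differentiation: backpropagating through any matrix-vector trace estimator has worst-case mean squared error $\Omega(1/m)$. We restore the rate by sketching the derivative of the Jacobian along one random parameter direction. This gives an unbiased estimator of the whole gradient with the optimal variance $O(\nu^2/m^2)$, where $\nu$ measures that derivative in nuclear norm. The constant depends on neither the data dimension nor the number of parameters, and no symmetry or positivity is assumed. With two directions, the sketch deflates all partial derivatives at once, within a factor $1+\varepsilon$ of the best rank-$r$ subspace. Finally, a symmetrized Hutch++ with a detached basis attains the fast rate on average over the parameters.

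## 1 Introduction

Continuous normalizing flows (Grathwohl et al., 2019), sliced score matching (Song et al., 2020) and Schrödinger bridge models (Chen et al., 2022) are trained on losses containing the trace of a Jacobian $A(\theta)$. The trace is usually replaced by the estimator of Hutchinson (1989). Liu et al. (2025) proposed using Hutch++ (Meyer et al., 2021), which treats a dominant subspace exactly and samples only its complement. They also froze this subspace over several time steps, and bounded the variance of the resulting log-likelihood for positive semidefinite Jacobians.

These guarantees concern the value of the loss. Training uses the vector $\nabla_\theta\mathrm{Tr}A(\theta)$, whose coordinates are the traces of $p$ different matrices $\partial_jA$. Their dominant subspaces need not agree with that of $A$ or with each other. Running Hutch++ on each of them multiplies the cost by the number of network parameters. This leads to our question: *can the whole gradient of a trace be estimated at the Hutch++ rate?*

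It can, provided that the sketch is applied to a different matrix. Our contributions are as follows.

- We prove that differentiating a trace estimator cannot beat Hutchinson's estimator by more than a constant in the worst case. Differentiating through the QR step of Hutch++ can be arbitrarily worse.
- We give an unbiased gradient estimator with variance $O(\nu^2/m^2)$ and a matching lower bound. It uses one random parameter direction, however many parameters there are.
- We show that two directions give a relative-error guarantee against the best deflation subspace, while the one-direction sketch does not. This yields a frozen basis with no smoothness assumption in time.
- We prove that Hutch++ achieves the fast rate on average over parameters if its sketch is symmetrized and its basis is detached. Neither change can be omitted.

## 2 Related Works

**Trace Estimation.** Hutch++ has been refined by Nyström++ (Persson et al., 2022) and XTrace (Epperly et al., 2024), and its rate is also attainable with non-adaptive queries (Meyer et al., 2021). Woodruff et al. (2022) proved matching adaptive lower bounds and, following Dharangutte and Musco (2021), treated slowly varying sequences. These works estimate values. The closest result on derivatives is that of Wenger et al. (2022) for Gaussian process log-determinants. They reduce the variance of each hyperparameter derivative, assuming that a preconditioner leaves a small residual in that derivative. We construct one deflation that works for all derivatives of an arbitrary family.

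**Random Sketches and Matrix Spaces.** Halko et al. (2011) gave relative-error bounds for sketching a single matrix. Resolvent approximations of the expected projector are due to Dereziński et al. (2020) and Dereziński and Rebrova (2024); Lemma 5.1 uses an elementary one-sided version. Random linear combinations are a familiar tool in joint diagonalization (He and Kressner, 2024), where the family nearly commutes. The algebraic ancestor of Theorem 5.3 is an observation of Flanders (1962): every element of a matrix space maps the kernel of a maximal-rank element into that element's range. Our proof differentiates the regularized log-determinant used in Girko's Hermitization method.

## 3 Preliminaries

### 3.1 Gradients of Divergence-Based Losses

Let $A(\theta)\in\mathbb R^{D\times D}$ be differentiable in $\theta\in\mathbb R^p$. The main example is $A(\theta)=\partial f(x,t;\theta)/\partial x$ at a sampled state $x$. Define

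$$T_j=\tfrac12(\partial_jA+\partial_jA^\top),\qquad T_w=\sum_jw_jT_j .$$

The target is $g=\nabla_\theta\mathrm{Tr}A=(\mathrm{Tr}\,T_j)_{j\le p}$. An algorithm may use two kinds of queries:

- a *reverse query* returns $\nabla_\theta(u^\top Av)$ for chosen $u,v$;
- a *tangent query* returns $(\partial_wA)v$ or $(\partial_wA)^\top v$ for chosen $w,v$.

With automatic differentiation, each costs a constant multiple of one evaluation of $f$. We measure error by $\mathrm{MSE}(\hat g)=\mathbb E\|\hat g-g\|^2$, written $\mathrm{Var}[\hat g]$ when $\hat g$ is unbiased. With $\|\cdot\|_*$ the nuclear norm, set

$$\nu^2=\mathbb E\|T_w\|_*^2,\qquad w\sim N(0,I_p).$$

### 3.2 Hutchinson and Hutch++ Estimators

Hutchinson's estimator averages $v^\top Av$ over $m$ standard Gaussian vectors. Its gradient has variance $\frac2m\mathbb E\|T_w\|_F^2\le2\nu^2/m$.

Let $\mathrm{QR}(Y)$ denote an orthonormal basis of the range of $Y$. Hutch++ draws a standard Gaussian $S\in\mathbb R^{D\times q}$ and sets $Q=\mathrm{QR}(AS)$, $P=QQ^\top$ and $P^\perp=I-P$. With fresh standard Gaussian probes $v_i$, it returns

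$$\mathrm{Tr}(Q^\top AQ)+\frac1q\sum_{i=1}^qv_i^\top P^\perp AP^\perp v_i .\tag{1}$$

## 4 Optimal Stochastic Estimation of Trace Gradients

### 4.1 Variance Reduced Gradients

Take $q=2k$, and let $Q$ be any orthonormal basis with at most $2k$ columns, independent of the probes. Let $\hat g(Q)$ be the gradient of (1) with $Q$ *detached*, that is, held constant. It costs at most $4k$ reverse queries.

For symmetric $M$, the Gaussian form $v^\top Mv$ has mean $\mathrm{Tr}M$ and variance $2\|M\|_F^2$. Hence $\hat g(Q)$ is unbiased given $Q$, and

$$\mathrm{Var}[\hat g(Q)]=\frac1k\,\mathbb E R(P),\qquad R(P):=\sum_j\|P^\perp T_jP^\perp\|_F^2 .\tag{2}$$

The task is to make $R(P)$ small without visiting the $p$ matrices one by one. Our benchmark is

$$R_r^\star=\min\{R(\Pi):\Pi\text{ an orthogonal projector of rank at most }r\}.$$

Draw independent $w_1,w_2\sim N(0,I_p)$ and standard Gaussian $S_1,S_2\in\mathbb R^{D\times2k}$. We propose the bases

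$$Q_1=\mathrm{QR}(T_{w_1}S_1),\qquad Q_2=\mathrm{QR}(T_{w_1}S_1+T_{w_2}S_2).\tag{3}$$

The estimators $\hat g(Q_1)$ and $\hat g(Q_2)$ use at most $8k$ and $12k$ queries, respectively.

It matters that all columns share the same directions. Consider $T_j=e_0e_j^\top+e_je_0^\top$ for $1\le j\le p$, with $p>2k$, so that $R_1^\star=0$. If each column has its own direction, the last $p$ coordinates of the columns are almost surely linearly independent. The range then misses $e_0$, and $R(P)>0$. By Theorem 5.3, $\hat g(Q_2)$ is exact on this family once $k\ge6$.

### 4.2 Sharing the Basis across Time Steps

Consider a block of steps with loss $\sum_ic_i\mathrm{Tr}A_i(\theta)$. Liu et al. (2025) save QR decompositions by reusing the basis of the first step. We keep their idea of one decomposition per block, but accumulate the sketch over the block:

$$\bar Q=\mathrm{QR}\Big(\sum_ic_i\big(T^{(i)}_{w_{1,i}}S_1+T^{(i)}_{w_{2,i}}S_2\big)\Big).\tag{4}$$

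The directions are independent across steps, and $S_1,S_2$ are shared. A second pass computes $\sum_ic_i\hat g_i(\bar Q)$ with independent probes. The cost remains $12k$ queries per step.

## 5 Theoretical Analysis

The proofs are in the supplementary materials.

### 5.1 Preliminaries

Write $\mathrm{tail}_s(C)=\sum_{i>s}\sigma_i(C)^2$, with singular values in decreasing order.

**Lemma 5.1.** *Let $P$ project onto the range of $CS$, where $S$ is standard Gaussian with $2k$ columns. Let $0\le s\le k-3$, and let $\lambda>0$ satisfy $\lambda\ge\mathrm{tail}_s(C)/(k-s-2)$. Then, for every symmetric $T$,*

$$\mathbb E\|P^\perp TP^\perp\|_F^2\le\mathrm{Tr}(WTWT),\qquad W=\lambda(\lambda I+CC^\top)^{-1}.$$

*For $k\ge4$, the conclusion holds for every $\lambda>0$ with $\sqrt\lambda\ge\|C\|_*/(k-3)$.*

### 5.2 Variance Bounds

**Theorem 5.2 (One direction).** *For every differentiable family, every $\theta$ and every $k\ge4$,*

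$$\mathbb E[\hat g(Q_1)]=g,\qquad\mathrm{Var}[\hat g(Q_1)]\le\frac{\pi\,\nu^2}{k(k-3)} .$$

The mechanism is convexity. The sketch removes the large eigenvalues of $T_w$. What remains of the $T_j$ is controlled by the Laplacian in $w$ of a smoothed nuclear norm of $T_w$. Gaussian integration by parts turns this sum of $p$ second derivatives into one radial derivative, which has order $\|T_w\|_*$.

A second direction makes the sketch competitive on each individual family.

**Theorem 5.3 (Two directions).** *Let $r\ge1$, $k\ge3r+3$ and $b\ge4$. For every differentiable family and every $\theta$,*

$$\mathrm{Var}[\hat g(Q_2)]\le\gamma\,\frac{R_r^\star}{k},\qquad\gamma=\big(1+4e^{-b/2}\big)\Big(1+\frac{4br}{k-3r-2}\Big).$$

*In contrast, for every $k$, the ratio $\mathrm{Var}[\hat g(Q_1)]/R_1^\star$ is unbounded over families.*

For $k\ge8r$, the choice $b=2\log(k/r)$ gives $\gamma=1+O\big(\frac rk\log\frac kr\big)$. Thus $k=O(r\varepsilon^{-1}\log\varepsilon^{-1})$ matches, up to $1+\varepsilon$, an oracle that knows the best rank-$r$ subspace and uses the same number of probes. Enlarging the range of $P$ never increases $R(P)$, so concatenating the two sketches gives both guarantees with $O(k)$ queries.

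Applying Theorem 5.3 to the family $\{c_iT_j^{(i)}\}_{i,j}$ covers the shared basis.

**Corollary 5.4.** *Let $R_i$ be the residual (2) at step $i$. The basis (4) satisfies*

$$\mathrm{Var}\Big[\sum_ic_i\hat g_i(\bar Q)\Big]\le\frac\gamma k\,\min_{\mathrm{rank}\,\Pi\le r}\sum_ic_i^2R_i(\Pi).$$

### 5.3 Lower Bounds

Here algorithms may be randomized and biased, and they receive the matrix $A(\theta)$ for free. Call an algorithm *value-driven* if its reverse queries depend only on $A(\theta)$ and its random seed.

This class contains the backpropagated gradient of every estimator that accesses $A(\theta)$ through $m$ matrix-vector products. Indeed, backpropagation returns $\sum_{i\le m}\nabla_\theta(u_i^\top Av_i)$, where $u_i,v_i$ are the input and the output adjoint of the $i$th product, in some order. Both are determined by $A(\theta)$ and the seed. Hutch++, Nyström++ and XTrace are therefore covered, with any placement of stop-gradients.

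**Theorem 5.5.** *Fix an algorithm making at most $m$ queries. For each statement below, there is an affine family with $D=2m$ and $\nu>0$ on which it holds.*

1. $\mathrm{MSE}\ge R(0)/(4m)\ge\max\{\nu^2/(8m^2),\,R_r^\star/(4m)\}$ *for all $r$.*
2. *If the algorithm is value-driven, then $\mathrm{MSE}\ge\nu^2/(8m)$, although $R_1^\star=0$.*
3. $\mathrm{MSE}\ge\sum_j\|T_j\|_*^2/(8m)$.

Part 1 is essentially the known scalar bound (Woodruff et al., 2022). Together with Theorem 5.2, parts 1 and 2 answer our question. The best worst-case value of $\mathrm{MSE}/\nu^2$ is $\Theta(m^{-2})$ for general algorithms and $\Theta(m^{-1})$ for differentiated trace estimators.

Part 2 also covers all non-adaptive algorithms, so gradients need adaptivity although values do not. Part 3 shows that $\nu^2$ in Theorem 5.2 cannot be replaced by $\sum_j\|T_j\|_*^2$, the quantity suggested by applying the Hutch++ bound to each coordinate.

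### 5.4 Hutch++ at Typical Parameters

Part 2 concerns a worst-case parameter. After symmetrization and detaching, such parameters are atypical.

Let $B=(A+A^\top)/2$ and $\theta\sim N(\theta_0,h^2I)$, and define

$$\mathcal LB=\sum_j\Big(\partial_j^2B-\frac{(\theta-\theta_0)_j}{h^2}\,\partial_jB\Big),\qquad\Lambda=\max_{\|v\|=1}\|\partial_vB\|_* .$$

**Theorem 5.6.** *Suppose that $B$ is $C^2$, and that $B$ and its first two derivatives grow at most polynomially. Let $k\ge4$ and $Q_0=\mathrm{QR}(B(\theta)S_1)$. Then*

$$\mathbb E_\theta\mathrm{Var}[\hat g(Q_0)]\le\frac{\pi}{2k(k-3)}\,\mathbb E_\theta\big[\|B\|_*\|\mathcal LB\|_*+\Lambda^2\big].$$

This estimator needs no tangent queries. The theorem supports training with Hutch++ without assuming positive semidefinite Jacobians.

## 6 Examples

Two explicit families show that both modifications in Theorem 5.6 are needed. We use (1) with $Q=\mathrm{QR}(AS)$, $D=q+1$, a scalar $\theta$, and $u=e_1\cos\theta+e_2\sin\theta$.

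**Differentiating through QR.** Let $A=I-(1-1/\kappa)uu^\top$, which is positive definite with condition number $\kappa\ge4$. Hutchinson's gradient has variance at most $4/m$.

**Proposition 6.1.** *On this family, at every $\theta$, the derivative of (1) taken through $Q$ has*

$$\mathrm{MSE}\ge\frac1{4\pi^2q}\Big(\frac{\kappa}{\sqrt{q+1}}-2\Big).$$

For any fixed budget, the gradient noise therefore diverges with the condition number.

**Sketching without symmetrization.** Let $A=ue_1^\top+q^{-1}\sum_{i\ge3}e_ie_i^\top$, which has rank $q$. Almost surely $P^\perp=\dot u\dot u^\top$, so Hutch++ returns the exact trace. However, $\dot u^\top\dot A\dot u=-\sin\theta$, so the detached gradient has variance $2\sin^2\theta/q$. Its average over $\theta$ has order $1/q$, while the expectation on the right side of Theorem 5.6 is bounded independently of $q$.

## 7 Conclusions

A subspace that reduces the variance of a trace need not reduce the variance of its gradient. Sketching a random directional derivative recovers the optimal rate for all parameters at once, and two directions compete with the best common subspace.

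These results are theoretical, and we report no training experiments. They concern probe noise and leave minibatch noise unchanged. The gain on a given network depends on the spectral decay of $T_w$, which remains to be measured.

# Supplementary Materials

## A Proofs for Theoretical Analysis

We repeatedly use the following fact. For Hermitian $T$ and positive semidefinite $X,Y$, the quantity $\mathrm{Tr}(XTYT)$ is nondecreasing in each of $X$ and $Y$ in the Loewner order.

### A.1 Proof of Lemma 5.1

Split $S$ into two halves with $k$ columns each, and let $P_1,P_2$ be the corresponding projectors. They are independent, and $P^\perp\preceq P_1^\perp,P_2^\perp$. Hence

$$\mathbb E\|P^\perp TP^\perp\|_F^2\le\mathrm{Tr}\big(\mathbb E[P_1^\perp]\,T\,\mathbb E[P_2^\perp]\,T\big).$$

It suffices to show that $\mathbb EP_1^\perp\preceq W$.

In the left singular basis of $C$, the first half of the sketch has rows $\sigma_ix_i^\top$, with independent $x_i\sim N(0,I_k)$. Changing the sign of $x_i$ conjugates $P_1^\perp$ by a coordinate reflection, so $\mathbb EP_1^\perp$ is diagonal. Moreover,

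$$(P_1^\perp)_{ii}=\min_{y\in\mathbb R^k}\Big[(1-\sigma_ix_i^\top y)^2+\sum_{l\ne i}\sigma_l^2(x_l^\top y)^2\Big].\tag{5}$$

Let $\tilde x$ be the component of $x_i$ orthogonal to $\{x_l:l\le s,\ l\ne i\}$. Its squared norm is chi-squared with at least $k-s$ degrees of freedom, so $\mathbb E\|\tilde x\|^{-2}\le1/(k-s-2)$.

Take $y=c\tilde x/\|\tilde x\|^2$. Then $x_i^\top y=c$, the terms of the sum with $l\le s$ vanish, and the remaining $x_l$ are independent of $y$. Therefore

$$\mathbb E(P_1^\perp)_{ii}\le(1-c\sigma_i)^2+c^2\lambda .$$

The choice $c=\sigma_i/(\lambda+\sigma_i^2)$ gives $\lambda/(\lambda+\sigma_i^2)=W_{ii}$.

For the last claim, note that

$$\mathrm{tail}_s(C)\le\frac1s\Big(\sum_{i\le s}\sigma_i\Big)\Big(\sum_{i>s}\sigma_i\Big)\le\frac{\|C\|_*^2}{4s}.$$

With $s=\lfloor(k-2)/2\rfloor$, we have $4s(k-s-2)\ge(k-2)^2-1\ge(k-3)^2$. ∎

### A.2 Proofs of Theorems 5.2 and 5.6

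We prove Theorem 5.6 first, where $T_j=\partial_jB$. Fix $\epsilon>0$ and define

$$\tau(\theta)=\frac{\|B\|_*+\epsilon}{k-3},\qquad M(\theta)=\tau\arctan(B/\tau).$$

Both functions are locally Lipschitz. Also $\|M\|_{\rm op}\le\pi\tau/2$, and $\|\nabla\tau\|\le\Lambda/(k-3)$ almost everywhere.

Fix a point where $\tau$ is differentiable, and work in an eigenbasis of $B$ at that point. Write the eigenvalues as $\tau\tan\alpha_a$ with $|\alpha_a|<\pi/2$. Lemma 5.1 applies with $\lambda=\tau^2$, and $W$ has eigenvalues $\cos^2\alpha_a$. Thus

$$\mathbb E_SR(P)\le\sum_j\sum_{a,b}\cos^2\alpha_a\cos^2\alpha_b\,(T_j)_{ab}^2 .\tag{6}$$

The divided-difference formula for the derivative of a matrix function gives

$$(\partial_jM)_{ab}=d_{ab}(T_j)_{ab}+\delta_{ab}\,\chi_a\,\partial_j\tau ,$$

where $\chi_a=\alpha_a-\sin\alpha_a\cos\alpha_a$ and

$$d_{ab}=\frac{\alpha_a-\alpha_b}{\tan\alpha_a-\tan\alpha_b}=\frac{\alpha_a-\alpha_b}{\sin(\alpha_a-\alpha_b)}\cos\alpha_a\cos\alpha_b\ \ge\ \cos^2\alpha_a\cos^2\alpha_b .$$

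Equal angles are handled by continuity. Since $|\chi_a|\le\pi/2$,

$$\Big|\sum_{j,a}\chi_a\,\partial_j\tau\,(T_j)_{aa}\Big|\le\frac\pi2\|T_{\nabla\tau}\|_*\le\frac{\pi\Lambda^2}{2(k-3)} .$$

Substituting these bounds into (6) yields

$$\mathbb E_SR(P)\le\sum_j\mathrm{Tr}(\partial_jB\,\partial_jM)+\frac{\pi\Lambda^2}{2(k-3)} .$$

The growth assumption justifies Gaussian integration by parts, which gives

$$\mathbb E_\theta\sum_j\mathrm{Tr}(\partial_jB\,\partial_jM)=-\mathbb E_\theta\mathrm{Tr}(M\,\mathcal LB)\le\frac\pi2\,\mathbb E_\theta\big[\tau\|\mathcal LB\|_*\big].$$

Letting $\epsilon\to0$ and using (2) proves Theorem 5.6.

For Theorem 5.2, fix $\theta$ and apply this result to the auxiliary linear family $B(w)=T_w$ with $w\sim N(0,I_p)$. Its partial derivatives are the fixed matrices $T_j$, its basis $Q_0$ is $Q_1$, and $\mathcal LB=-B$. For a unit vector $v$, we have $\mathbb E[T_w\mid v^\top w]=(v^\top w)T_v$. Jensen's inequality then gives $\Lambda^2\le\nu^2$. The expectation on the right side of Theorem 5.6 is therefore at most $2\nu^2$. ∎

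### A.3 Proof of Theorem 5.3

Let $\Pi$ attain $R_r^\star$. Put $E_j=\Pi^\perp T_j\Pi^\perp$ and $\Gamma_{jl}=\mathrm{Tr}(E_jE_l)$. Then $\Gamma\succeq0$ and $\mathrm{Tr}\,\Gamma=R_r^\star$. Fix any $\rho>R_r^\star$, and set $n=k-3r-2$ and $t=2b\rho/n$.

**Reduction to one complex direction.** The sketch defining $Q_2$ is $CS$ with $C=[T_{w_1},T_{w_2}]$. Let $z=(w_1+iw_2)/\sqrt2$ and $Z=\sum_jz_jT_j$. Expanding the products gives

$$CC^\top=ZZ^*+Z^*Z .\tag{7}$$

We have $T_j-E_j=\Pi T_j+\Pi^\perp T_j\Pi$. Hence $Z-\sum_jz_jE_j$ has rank at most $2r$. Likewise, $C-[E_{w_1},E_{w_2}]$ is $\Pi C$ plus two blocks of rank at most $r$. It follows that

$$\mathrm{tail}_{2r}(Z)\le z^*\Gamma z,\qquad\mathrm{tail}_{3r}(C)\le2z^*\Gamma z .\tag{8}$$

Let $y=z^*\Gamma z/\rho$. By (8), Lemma 5.1 applies with $s=3r$ and $\lambda=t\max(1,y/b)$.

Write $N=(tI+Z^*Z)^{-1}$ and $\tilde N=(tI+ZZ^*)^{-1}$. By (7) and $\lambda\ge t$, we have $W\preceq\lambda N$ and $W\preceq\lambda\tilde N$. Therefore

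$$\mathbb E_SR(P)\le\max(1,y/b)^2X\le\big(1+e^{(y-b)/2}\big)X,\qquad X:=t^2\sum_j\mathrm{Tr}(NT_j\tilde NT_j).\tag{9}$$

The second inequality uses $(y/b)^2\le e^{2(y-b)/b}\le e^{(y-b)/2}$ for $y\ge b\ge4$.

**Integration by parts.** Let $\mathbb E_\Sigma$ denote expectation when $z$ is a circular complex Gaussian with real covariance $\Sigma\succeq I$. We claim that

$$\mathbb E_\Sigma X\le2rt+\mathrm{Tr}(\Sigma\Gamma).\tag{10}$$

Set $F_j=\mathrm{Tr}(NZ^*T_j)$. We have $\partial Z/\partial\bar z_l=0$, $\partial Z^*/\partial\bar z_l=T_l$ and $I-ZNZ^*=t\tilde N$. Hence

$$G_{lj}:=\frac{\partial F_j}{\partial\bar z_l}=\mathrm{Tr}\big(NT_l(I-ZNZ^*)T_j\big)=t\,\mathrm{Tr}(NT_l\tilde NT_j).$$

Thus $G$ is the Gram matrix of the matrices $\sqrt t\,\tilde N^{1/2}T_jN^{1/2}$. In particular $G\succeq0$, so $X=t\,\mathrm{Tr}\,G\le t\,\mathrm{Tr}(\Sigma G)$.

The $F_j$ and their first derivatives are bounded. Complex Gaussian integration by parts states that $\mathbb E_\Sigma[z_jF_j]=\sum_l\Sigma_{jl}\mathbb E_\Sigma[\partial F_j/\partial\bar z_l]$. Summing over $j$ gives

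$$t\,\mathbb E_\Sigma\mathrm{Tr}(\Sigma G)=t\,\mathbb E_\Sigma\mathrm{Tr}(NZ^*Z)=\mathbb E_\Sigma\sum_a\frac{t\,\sigma_a(Z)^2}{t+\sigma_a(Z)^2}\le2rt+\mathbb E_\Sigma\,\mathrm{tail}_{2r}(Z).$$

Together with (8), this proves (10).

**Removing the weight.** Taking $\Sigma=I$ gives $\mathbb EX\le2rt+\rho$.

Let $K=\Gamma/(2\rho)$, so that $\mathrm{Tr}K\le1/2$. Multiplying the density of $z$ by $e^{y/2}=e^{z^*Kz}$ gives $\det(I-K)^{-1}$ times the complex Gaussian density with covariance $\Sigma=(I-K)^{-1}$. Here $I\preceq\Sigma\preceq2I$ and $\det(I-K)\ge1-\mathrm{Tr}K\ge1/2$. By (10),

$$\mathbb E[e^{y/2}X]\le2(2rt+2\rho)\le4(2rt+\rho).$$

Now (9) yields $\mathbb ER(P)\le(1+4e^{-b/2})(2rt+\rho)=\gamma\rho$. Let $\rho\downarrow R_r^\star$ and apply (2).

**Failure of one direction.** Take $D=4k$, $T_1=e_1e_1^\top$ and $T_2=\delta(I-e_1e_1^\top)$, so that $R_1^\star\le4k\delta^2$. Write the random direction as $(\xi,\eta)$. The event $|\xi|\le\delta|\eta|$ has probability $\frac2\pi\arctan\delta$.

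Formula (5) also holds for the full sketch, and rescaling $y$ shows that $(P^\perp)_{11}$ is nonincreasing in $|\xi|$. When $|\xi|=\delta|\eta|$, the range is a uniformly random subspace of dimension $D/2$. Hence $\mathbb E_S(P^\perp)_{11}\ge1/2$ on the event.

Since $R(P)\ge(P^\perp)_{11}^2$, we obtain $\mathbb ER(P)\ge\frac1{2\pi}\arctan\delta$. The ratio to $R_1^\star$ diverges as $\delta\to0$. ∎

### A.4 Proof of Theorem 5.5

We use a standard property of Gaussian conditioning. Suppose that adaptively chosen linear functionals of a standard Gaussian vector are observed, and that they span a space $\mathcal M$. By induction on the observations, the component in $\mathcal M^\perp$ remains conditionally standard Gaussian. Any estimate of the linear functionals $f_j$ then has conditional mean squared error at least $\sum_j\mathrm{dist}(f_j,\mathcal M)^2$.

We prove each inequality in expectation over a random family. It then holds with positive probability, and $\nu>0$ almost surely.

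**Part 1.** Let $p=1$, and let $\partial_1A=G$ have independent standard Gaussian entries. Each answer is determined by one product $Gv$ or $G^\top u$, which we reveal. Let $V$ and $U$ be the spans of these vectors, so that $\dim U+\dim V\le m$.

The target functional is the identity matrix, whose component in $\mathcal M^\perp$ is $P_U^\perp P_V^\perp$. Therefore

$$\mathbb E\,\mathrm{MSE}\ge\mathbb E\|P_U^\perp P_V^\perp\|_F^2\ge\mathbb E\dim(U^\perp\cap V^\perp)\ge m .$$

Since $\mathbb ER(0)\le D^2=4m^2$, the first inequality follows. The second follows from $\nu^2\le D\,R(0)$ and $R_r^\star\le R(0)$.

**Parts 2 and 3.** Let $p=8m^2$ and $\partial_jA=e_{a_j}x_j^\top$, with independent $x_j\sim N(0,I_D)$. For part 2, all labels $a_j$ equal one uniformly random index $a$. For part 3, each index in $\{1,\dots,D\}$ is used $p/D$ times.

Condition on the labels and the seed. The targets $g_j=e_{a_j}^\top x_j$ are orthonormal functionals of $(x_1,\dots,x_p)$. For a reverse query $(u,v)$, reveal $x_j^\top v$ for every $j$. Let $V$ be the span of these vectors $v$, so that $\dim V\le m$.

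The tangent queries reveal at most $mD$ further functionals. Because the targets are orthonormal, these reduce the sum of squared distances by at most $mD$. Hence

$$\mathbb E\,\mathrm{MSE}\ge\mathbb E\sum_j\|P_V^\perp e_{a_j}\|^2-mD\ \ge\ p\,\frac{D-m}{D}-mD=\frac p4 .$$

In part 3, the second inequality holds because the labels are equidistributed. In part 2, it holds because a value-driven algorithm chooses $V$ independently of $a$.

Finally, $\mathbb E\sum_j\|x_j\|^2=2mp$, and $\|T_j\|_*\le\|x_j\|$. This proves part 3. In part 2, $\partial_wA=e_a(\sum_jw_jx_j)^\top$, so $\nu^2\le\sum_j\|x_j\|^2$ and $R(e_ae_a^\top)=0$. ∎

### A.5 Proof of Proposition 6.1

Let $\omega$ be a unit normal to the range of $S$, chosen with a random sign so that it is uniform on the sphere. The unit normal to the range of $AS$ is $n=A^{-1}\omega/\|A^{-1}\omega\|$. Thus $E:=P^\perp AP^\perp=\mu nn^\top$, where

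$$\mu=\frac{1+(\kappa-1)x^2}{1+(\kappa^2-1)x^2},\qquad x=u^\top\omega .$$

The error of (1) is $q^{-1}\sum_i(v_i^\top Ev_i-\mathrm{Tr}E)$. Since $n^\top\dot En=\dot\mu$, its derivative has second moment

$$\frac2q\,\mathbb E\|\dot E\|_F^2\ge\frac2q\,\mathbb E\dot\mu^2 .\tag{11}$$

Write $x=\varrho\sin(\theta-\varphi)$, where $\varrho=(\omega_1^2+\omega_2^2)^{1/2}$ and $\varphi$ is uniform and independent of $\varrho$. As $x$ goes from $0$ to $2/\kappa$, the value $\mu$ falls from $1$ to at most $1/2$. If $\varrho\ge2/\kappa$, this happens over an angle of at most $\pi/(\kappa\varrho)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\dot\mu^2\mid\varrho]\ge\frac1{2\pi}\cdot\frac14\cdot\frac{\kappa\varrho}{\pi}.$$

Consequently, $\mathbb E\dot\mu^2\ge(\kappa\,\mathbb E\varrho-2)/(8\pi^2)$. Representing $\omega$ as a normalized Gaussian vector gives $\mathbb E\varrho=\mathbb E\chi_2/\mathbb E\chi_D\ge D^{-1/2}$. Substituting into (11) completes the proof. ∎
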